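# Confounding in Statistical Calibration: a Structure Theorem and Additivity of the Prediction Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what the confounding between a computer model and its discrepancy costs in prediction. Two features make this difficult: (i) a large change in the calibration parameters can be almost cancelled by a change in the discrepancy; (ii) at a fixed sample size, neither source of error is negligible. We prove that every convex class of functions is, at the resolution of its minimax risk, contained in a linear space plus a finite list of the same statistical complexity. It follows that the minimax risk over a sum of two convex classes is within an absolute constant of the sum of their risks, without any identifiability, orthogonality or smoothness condition. For a nonconvex computer model, this can fail by a factor of order $n$. Additivity is restored, up to a constant change in the noise level, once the model is weighted by a kernel determined by the discrepancy class. The weight has the form proposed by Dai and Chien. These results hold for every fixed design, and those for convex classes extend to bounded classes under random designs.

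## 1. Introduction

Scientists and engineers often predict a physical system by combining a computer model with a small physical experiment. The experiment yields

$$Y_i=\zeta(X_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

where $X_i\in\Omega=[0,1]^d$ and the errors are independent $N(0,\sigma^2)$ variables. The computer model is a family $\mathcal M=\{\eta(\cdot,\theta):\theta\in\Theta\}$. Following Kennedy and O'Hagan [8], one allows $\zeta$ to differ from a member of $\mathcal M$ by a discrepancy in some class $\mathcal D$. Thus $\zeta$ ranges over the Minkowski sum $\mathcal M+\mathcal D$.

Dai and Chien [6] proposed to judge calibration by the smallest prediction error attainable with $n$ observations. They measured the discrepancy in a reproducing kernel Hilbert space (RKHS) and arrived at a kernel-weighted least squares criterion. Their proposal raises two questions. Does the non-identifiability of $\theta$ make prediction harder? And is the kernel criterion a consequence of the RKHS assumption, or is it intrinsic to prediction?

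We answer both. Write $\mathcal R(\mathcal F)$ for the minimax prediction risk over a class $\mathcal F$. For every fixed design and all convex $\mathcal M$ and $\mathcal D$, we show that

$$\mathcal R(\mathcal M+\mathcal D)\asymp\mathcal R(\mathcal M)+\mathcal R(\mathcal D),\tag{1.2}$$

with absolute constants. The first term is the risk of calibrating a perfect model. The second is the risk of learning the discrepancy when $\theta$ is known. For arbitrary $\mathcal M$ and bounded convex $\mathcal D$, a version of (1.2) holds with $\mathcal R(W\mathcal M)$ as the first term. Here $W$ is the weight of [6] for a kernel constructed from $\mathcal D$.

Both answers come from a dimension-free structure theorem for convex sets.

### 1.1. Comparison with existing work

Calibration theory usually resolves confounding by defining a target value of $\theta$ through an $L_2$, RKHS or Sobolev norm [19, 20, 23], or by imposing orthogonality on the discrepancy [15]. Prediction with RKHS discrepancies is studied in [6, 21].

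For general classes, Le Cam [9] and Birgé [3] related the minimax risk to local entropy. Yang and Barron [22] showed that global entropy suffices under a richness condition. Neykov [13] characterized the risk of a convex set in the Gaussian sequence model by its local entropy, and obtained the rate for sums of *orthogonal* convex sets. Bounded classes under random designs are treated in [16]. To our knowledge, (1.2) was not known without orthogonality. Our results differ from the earlier ones in three respects.

- *Classes.* The discrepancy class need not be an ellipsoid, symmetric or smooth. The number of calibration parameters is unrestricted.
- *Interaction.* The two classes may be in any relative position. Local entropy is not evidently additive in this case, while global entropy loses a logarithm.
- *Structure.* We show that global entropy gives the correct risk for *every* convex class, once a suitable linear space is factored out.

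The proof uses several ideas from convex geometry: Milman's ellipsoid [10, 11], the fibre argument of Rogers and Shephard [17], and the use of Maurey's sampling to bound local Gaussian widths of convex hulls [1, 12]. We isolate the linear part of a map by Ornstein–Uhlenbeck smoothing, as in the theory of $K$-convexity [14]. The functional to which we apply it is a form of the one in Chatterjee's analysis of least squares [5]. The main new step is the dichotomy in Lemma A.1.

Section 2 sets up the problem and Section 3 states the main results. Section 4 gives an adaptive predictor, Section 5 gives examples, and Section 6 concludes. Proofs are in the appendix.

## 2. The prediction risk of calibration

### 2.1. The confounding issue

Suppose that $\eta_1+\delta_1$ and $\eta_2+\delta_2$ are too close to be distinguished from the data. Then $\eta_1$ and $\eta_2$ may still be arbitrarily far apart. This already happens when $\mathcal M$ and $\mathcal D$ are nearly parallel lines.

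A small neighborhood in $\mathcal M+\mathcal D$ can therefore collect contributions from all parts of both classes. The minimax risk of each class controls only its small neighborhoods. This is why (1.2) does not follow from a triangle inequality, and Example 5.3 shows that the obstacle is real.

### 2.2. Definition of the prediction risk

We consider two sampling schemes. Under a *fixed design*, the $X_i$ are arbitrary and $\Pi$ is their empirical distribution. Under a *random design*, they are drawn independently from a known distribution $\Pi$, independently of the errors. In both cases $\|\cdot\|$ is the norm of $L_2(\Pi)$, and $v^2=\sigma^2/n$. For a nonempty class $\mathcal F$, let

$$\mathcal R(\mathcal F)=\mathcal R(\mathcal F;\sigma)=\inf_{\widetilde\zeta}\sup_{\zeta\in\mathcal F}\mathbb E\|\widetilde\zeta-\zeta\|^2,$$

where $\widetilde\zeta$ is any function of the data. This risk is invariant under translations of $\mathcal F$, and is nondecreasing in $\mathcal F$ and in $\sigma$.

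Put $b(\mathcal F)=0$ under a fixed design and $b(\mathcal F)=\sup_{f,g\in\mathcal F}\|f-g\|_\infty$ under a random design. Let

$$\gamma(\mathcal F)=1+b(\mathcal F)^2/\sigma^2.$$

In particular, $\gamma\equiv1$ for fixed designs.

In any Hilbert space, $B$ is the closed unit ball and $B(x,s)=x+sB$. Let $N(A,r)$ be the least number of closed balls of radius $r$, with arbitrary centers, that cover $A$. The local entropy of $A$ is

$$H_A(s,r)=\sup_x\log N(A\cap B(x,s),r).$$

The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

## 3. Main results

Section 3.1 presents the structure theorem and a formula for the minimax risk. Section 3.2 treats convex computer models and Section 3.3 treats arbitrary ones. Section 3.4 compares the formula with earlier ones.

### 3.1. Non-asymptotic minimax theory for convex classes

The first result turns local information about a convex set into a global description.

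**Theorem 3.1.** *Let $A$ be a nonempty convex subset of a separable real Hilbert space. Suppose that $H_A(2\epsilon,\epsilon)\le k$ for some $\epsilon>0$ and $k\ge1$.*

*(i) There are a linear space $V$ and a finite set $T$, with $\dim V\le24k$ and $\log|T|\le k$, such that*

$$A\subset V+T+C\epsilon B.$$

*(ii) If $A$ is bounded, there are also a centered ellipsoid $\mathcal E\subset V$ and sets $T_1,T_2$, each of size at most $e^{Ck}$, such that*

$$A\subset\mathcal E+T_1+C\epsilon B,\qquad \mathcal E\subset A+T_2+C\epsilon B.$$

Neither the ambient dimension nor the diameter of $A$ enters these bounds. Part (ii) is a version of Milman's ellipsoid theorem with local entropy in place of dimension.

Part (i) suggests the following measure of complexity:

$$\Phi(\mathcal F)=\inf\Big\{\epsilon+v\sqrt{\dim V+\log|T|}\ :\ \mathcal F\subset V+T+\epsilon B\Big\}.\tag{3.1}$$

The infimum is over linear spaces $V\subset L_2(\Pi)$, finite sets $T\subset L_2(\Pi)$ and $\epsilon\ge0$.

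**Theorem 3.2.** *Under either design, for every $n\ge1$, $\sigma>0$ and convex class $\mathcal F$,*

$$c\,\Phi(\mathcal F)^2\le\mathcal R(\mathcal F)\le C\gamma(\mathcal F)\,\Phi(\mathcal F)^2.$$

*The upper bound also holds without convexity.*

The upper bound is a classical sieve estimate. The new assertion is the lower bound: over a convex class, no predictor improves by more than a constant on the bound for a finite union of parallel affine spaces.

### 3.2. Additivity of the prediction risk

**Theorem 3.3.** *Under either design, let $\mathcal F_1,\dots,\mathcal F_q$ be convex and let $\mathcal F=\mathcal F_1+\dots+\mathcal F_q$. Then*

$$\max_i\mathcal R(\mathcal F_i)\le\mathcal R(\mathcal F)\le C\gamma(\mathcal F)\Big\{\sum_{i=1}^q\mathcal R(\mathcal F_i)^{1/2}\Big\}^2.$$

*In particular, for a fixed design and convex $\mathcal M$ and $\mathcal D$,*

$$\tfrac12\{\mathcal R(\mathcal M)+\mathcal R(\mathcal D)\}\le\mathcal R(\mathcal M+\mathcal D)\le C\{\mathcal R(\mathcal M)+\mathcal R(\mathcal D)\}.$$

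Confounding between convex classes therefore costs at most a constant factor, however severe it is. The constant does not depend on $q$. The square of the sum cannot be replaced by the sum of the risks, as $q$ copies of a segment of length $v/q$ show.

**Corollary 3.4.** *For a fixed design, a convex class $\mathcal F$ and a linear operator $S$ on $L_2(\Pi)$ of norm at most one,*

$$\mathcal R(\mathcal F-\mathcal F)\le C\mathcal R(\mathcal F),\qquad \mathcal R(S\mathcal F)\le C\mathcal R(\mathcal F).$$

The first inequality says that every convex class is as hard as its symmetrization.

### 3.3. Optimal calibration of an arbitrary computer model

Let the design be fixed. A positive semidefinite kernel $K$ on the design points defines an integral operator $\Sigma$ on $L_2(\Pi)$ and an RKHS norm $\|\cdot\|_K$. For $\lambda>0$, put $W=(I+\Sigma/\lambda)^{-1/2}$. Then

$$\|Wf\|^2=\min_\delta\{\|f-\delta\|^2+\lambda\|\delta\|_K^2\}=\lambda\,\vec f^{\,\top}(\mathbf K+n\lambda I)^{-1}\vec f,\tag{3.2}$$

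where $\mathbf K=(K(X_i,X_j))$ and $\vec f=(f(X_i))$. Up to the factor $\lambda$, this is the quadratic form used for calibration in [6, Section 4].

**Theorem 3.5.** *There are absolute constants $C$ and $L\ge1$ with the following property. Let the design be fixed, let $\mathcal D$ be bounded and convex, and put $\lambda=\mathcal R(\mathcal D)+v^2$. There is a kernel $K$ of rank at most $C\lambda/v^2$ such that, for every nonempty class $\mathcal M$,*

$$\mathcal R(\mathcal M+\mathcal D;\sigma)\le C\{\mathcal R(W\mathcal M;L\sigma)+\mathcal R(\mathcal D;\sigma)+v^2\},\tag{3.3}$$

$$\mathcal R(W\mathcal M;\sigma)+\mathcal R(\mathcal D;\sigma)\le C\{\mathcal R(\mathcal M+\mathcal D;L\sigma)+v^2\}.\tag{3.4}$$

Up to constants in the risk and the noise level, and the term $\sigma^2/n$, prediction splits into two separate problems. One is to learn the discrepancy. The other is to calibrate the *perfect* model $W\eta(\cdot,\theta)$, whose geometry is (3.2).

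The same kernel works for all computer models, including nonlinear and discontinuous ones. Moreover, $\mathcal D$ may be a total variation ball or a shape-constrained class. In this sense the kernel weighting of [6] is intrinsic to prediction and does not rest on an RKHS assumption.

### 3.4. Comparison with existing risk formulas

**Remark 3.1.** Both $V$ and $T$ are needed in (3.1).

- Taking $V=\{0\}$ gives the global entropy formula of [22]. For a $p$-dimensional ball of radius $r\gg v\sqrt p$, it overstates the risk by a factor of order $\log\{r/(v\sqrt p)\}$.
- Taking $|T|=1$ gives the formula based on Kolmogorov widths. It is correct for orthosymmetric quadratically convex sets, but not for $\ell_1$-bodies [7].

The local entropy formula of [13] is correct for all convex sets. The advantage of (3.1) is that it is exactly subadditive and does not increase under linear contractions.

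## 4. An algorithm

The size of the discrepancy is rarely known. Let the design be fixed, let $\mathcal M$ be convex, and let $\mathcal D$ be convex with $0\in\mathcal D$. For $l=1,\dots,n$, let $\mathcal F_l$ be the union of those classes $\mathcal M+r\mathcal D$, $r\ge0$, whose risk is at most $lv^2$. Empty $\mathcal F_l$ are discarded.

1. Before seeing the responses, choose $V_l$ and $T_l$ with $\mathcal F_l\subset V_l+T_l+Cv\sqrt l\,B$ and $\dim V_l+\log|T_l|\le Cl$.
2. For each $l$ and $t\in T_l$, fit the affine model $t+V_l$ by least squares.
3. Let $\widehat\zeta$ be the fit that minimizes the mean squared residual plus $\mathrm{pen}(l)=16v^2(\dim V_l+\log|T_l|+l)$.

Steps 2 and 3 are Gaussian model selection [4]. Theorem 3.1 is what makes Step 1 possible.

**Proposition 4.1.** *For every $r\ge0$ and $\zeta\in\mathcal M+r\mathcal D$,*

$$\mathbb E\|\widehat\zeta-\zeta\|^2\le C\{\mathcal R(\mathcal M)+\mathcal R(r\mathcal D)+v^2\}.$$

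Suppose $\mathcal D$ is the unit ball of a norm $\|\cdot\|_{\mathcal D}$. The best choice of $r$ is then $\min_\theta\|\zeta-\eta(\cdot,\theta)\|_{\mathcal D}$, when the minimum is attained. For an RKHS norm, the minimizer is the parameter $\theta^{\text{opt-pred}}$ of [6]. For any norm, $\widehat\zeta$ attains the minimax risk of an oracle who knows this parameter and $r$, up to a constant factor and the terms $\mathcal R(\mathcal M)+v^2$.

## 5. Examples

The design is fixed throughout this section.

**Example 5.1 (Many calibration parameters).** Let $\eta(x,\theta)=\sum_{j=1}^p\theta_jh_j(x)$, where $\Theta$ is convex and $p$ may exceed $n$. For instance, $\theta$ may be a vector of nonnegative source strengths with bounded total. Let $\mathcal D$ be an RKHS ball of radius $r$, for a kernel with eigenvalues $\mu_1\ge\mu_2\ge\cdots$ on $L_2(\Pi)$. Theorem 3.3 gives

$$\mathcal R(\mathcal M+\mathcal D)\le C\Big\{\mathcal R(\mathcal M)+\min_{j\ge0}(jv^2+r^2\mu_{j+1})\Big\}.$$

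No condition on the correlations between the $h_j$ and the eigenfunctions is needed.

**Example 5.2 (Shape information).** Let $\mathcal D$ consist of the coordinatewise increasing functions from $\Omega$ to $[0,1]$, or of the convex ones. By Corollary 3.4, differences of two such functions can be estimated with the same minimax risk up to an absolute constant. This holds for every design and every $d$, including cases where the risk itself is unknown.

**Example 5.3 (Failure without convexity).** Take $n\ge2$ distinct design points and an orthonormal basis $e_1,\dots,e_n$ of $L_2(\Pi)$ with $e_1\equiv1$. List the $M=2^{n-1}$ functions $v\sum_{i\ge2}\pm e_i$ as $u_1,\dots,u_M$. Let $u(\cdot)$ be a polynomial curve in $e_1^\perp$ with $u(i)=u_i$, and let $\Lambda$ be its Lipschitz constant on $\Theta=[1,M]$. Set

$$\eta(\cdot,\theta)=\Lambda\theta e_1+u(\theta),\qquad \mathcal D=\{te_1:|t|\le\Lambda M\}.$$

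Estimating $\theta$ by the point of $\Theta$ nearest to $\bar Y/\Lambda$ shows that $\mathcal R(\mathcal M)\le2v^2$. Also $\mathcal R(\mathcal D)\le v^2$. However, $\mathcal M+\mathcal D$ contains every $u_i$. Under the prior with independent uniform signs, each coordinate has Bayes risk $cv^2$. Hence $\mathcal R(\mathcal M+\mathcal D)\ge c(n-1)v^2$.

One calibration parameter and one unknown offset can thus violate (1.2) by a factor of order $n$. In particular, $W$ cannot be omitted from (3.3).

## 6. Concluding remarks and discussions

For convex classes, the lack of identifiability in calibration costs only a constant factor in prediction. For nonconvex computer models it can cost much more, and the cost is determined by a single kernel.

The results have limitations. The constants are not optimized, and we give no efficient way to compute $V$, $T$ or $K$. The upper bounds for random designs carry the factor $\gamma$. We do not know whether, for fixed designs, $\mathcal R^{1/2}$ is subadditive on convex classes with constant one.

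## Appendix A. Proofs of technical results

Section A.1 proves the results of Section 3, and Section A.2 proves Proposition 4.1. The lemmas they use are proved, independently of these results, in Section A.3.

### A.1. Proofs for Section 3

#### A.1.1. The structure result: Theorem 3.1

Let $\omega_j$ be the volume of the unit ball of $\mathbb R^j$, with $\omega_0=1$. Comparing a ball with a product of two balls gives

$$\omega_{i+l}\le\omega_i\omega_l\le2^{(i+l)/2}\omega_{i+l}.$$

The volume of a compact convex set $Q$ is taken in its affine hull, and a point has volume one. If $Q$ has dimension $j\ge1$, its volume radius is $\mathrm{vr}(Q)=(\mathrm{vol}\,Q/\omega_j)^{1/j}$. We use two facts about convex bodies in $\mathbb R^j$.

**(G1)** A body $U$ is covered by at most $4^j\mathrm{vol}(U+Q)/\mathrm{vol}\,Q$ translates of a body $Q$. The same bound holds for translates of $-Q$.

Indeed, $z\mapsto\mathrm{vol}(Q\cap(z-Q))$ is supported on $2Q$ and has integral $(\mathrm{vol}\,Q)^2$. So some origin-symmetric body $Q_0$, of volume at least $2^{-j}\mathrm{vol}\,Q$, has a translate in $Q$ and another in $-Q$. A maximal disjoint family of sets $u+Q_0/2$, $u\in U$, has at most $\mathrm{vol}(U+Q)/\mathrm{vol}(Q_0/2)$ members. The corresponding sets $u+Q_0$ cover $U$.

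**(G2)** (Milman [10]; Milman and Pajor [11]; see [2, Chapter 8].) There is an absolute $\beta\ge1$ such that, for every body $Q$, there is a centered ellipsoid $\mathcal E$ for which each of $Q$ and $\mathcal E$ is covered by at most $\beta^j$ translates of the other.

By scaling, take $\epsilon=1$. For $t\ge1$, a homothety of ratio $1/t$ about a point of $A$ maps $A$ into itself. Hence $H_A(2t,t)\le k$. Iterating gives

$$H_A(R,1)\le k\lceil\log_2R\rceil\le3k\log R,\qquad R\ge2.\tag{A.1}$$

In Steps 1–4, $A$ is compact and the space is finite-dimensional.

**Step 1: Choice of the linear space.** Put $s_0=8\beta^4$ and $\rho=4s_0(\sqrt2\beta)^3$. For a compact convex set $Q$ of dimension $j\ge0$, let

$$u(Q)=\frac{\mathrm{vol}\,Q}{\rho^j\omega_j}.$$

Choose $Q\subset A+B$ for which $u(Q)$ is at least half of its supremum over all compact convex subsets of $A+B$. Let $V$ be the linear space parallel to the affine hull of $Q$, and let $j=\dim V$. We claim that $j\le12k$.

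Suppose not. Let $s_1\ge\dots\ge s_j$ be the semi-axes of the ellipsoid given by (G2) for $Q$. Put $i=\lceil j/2\rceil$, $l=j-i\ge j/3$ and $s=s_i$.

The ellipsoid contains an $i$-dimensional ball of radius $s$. This ball is therefore covered by $\beta^j$ translates of $A+B$. If $s\ge2$, then by (A.1) its intersection with each translate is covered by $(s+1)^{3k}$ balls of radius 2. Comparing $i$-dimensional volumes,

$$(s/2)^{j/2}\le\beta^j(s+1)^{3k}\le\beta^j(2s)^{j/4}.$$

Thus $s\le s_0$, which is also true if $s<2$.

The projection of $Q$ onto the span of the $l$ shortest axes consequently has volume at most $\beta^js_0^l\omega_l$. By Fubini's theorem, some $i$-dimensional section $Q_1$ of $Q$ has volume at least $\mathrm{vol}\,Q/(\beta^js_0^l\omega_l)$. Then

$$\frac{u(Q_1)}{u(Q)}\ge\frac{(\rho/s_0)^l}{(\sqrt2\beta)^j}\ge4^l>2,$$

contrary to the choice of $Q$. This proves the claim.

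From now on, $P$ is the orthogonal projection onto $V^\perp$ and $P_V=I-P$.

**Step 2: The projection contains no large convex set.** We show that every compact convex $Q'\subset P(A+B)$ of dimension $l\ge1$ satisfies

$$\mathrm{vr}(Q')\le2e\rho(1+12k/l).\tag{A.2}$$

Let $Z=\{z\in A+B:Pz\in Q'\}$ and $\tau=l/(j+l)$. The set $Z'=(1-\tau)Q+\tau Z$ lies in $A+B$. Its image under $P$ is a translate of $\tau Q'$, and each fibre contains a translate of $(1-\tau)Q$. So $Z'$ has dimension $j+l$, and

$$\mathrm{vol}\,Z'\ge(1-\tau)^j\tau^l\,\mathrm{vol}\,Q\ \mathrm{vol}\,Q'\ge(\tau/e)^l\,\mathrm{vol}\,Q\ \mathrm{vol}\,Q'.$$

On the other hand, $u(Z')\le2u(Q)$ gives $\mathrm{vol}\,Z'\le2\rho^l\omega_l\,\mathrm{vol}\,Q$. Together these prove (A.2).

**Step 3: The projection has small local entropy.** We show that

$$H_{PA}(R,4)\le27k\log R,\qquad R\ge5.\tag{A.3}$$

It suffices to consider centers $y\in V^\perp$ for which $D=\{a\in A:\|Pa-y\|\le R\}$ is nonempty. Fix $a_0\in D$ and put $D_0=a_0+(D-a_0)/R\subset D$. Every $a'\in D_0$ satisfies $\|Pa'-Pa_0\|\le2$.

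The set $P_VD_0$ is a translate of $P_VD/R$. By (G1), applied in the affine hull of $P_VD$, at most $\{4(R+1)\}^j\le R^{24k}$ sets $w-P_VD_0$, with $w\in V$, cover $P_VD$.

Given $a\in D$, choose such a $w$ and $a'\in D_0$ with $P_V(a+a')=w$. The midpoint $(a+a')/2$ belongs to $D$, and hence to $A\cap B(w/2+y,R)$. By (A.1), it is within distance one of one of at most $R^{3k}$ centers $z$ determined by $w$. Then $Pa$ is within distance 4 of $2Pz-Pa_0$. Counting the pairs $(w,z)$ gives (A.3).

**Step 4: Summing over scales.** Let $R$ exceed a large absolute constant. Apply Lemma A.1, in the space $V^\perp$, to a nonempty set $G=PA\cap B(y,R)$. Write $h=\log N(G,R/2)$.

In case (a) of the lemma, (A.3) gives $h\le CkR^{-1/7}\log R$. In case (b), (A.2) gives $R^{1/4}/25\le2e\rho(1+12k/l)$, so that $h\le Cl\le CkR^{-1/4}$. In both cases,

$$H_{PA}(R,R/2)\le CkR^{-1/8}.$$

Since $PA$ is bounded, successive halving of the radius yields

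$$\log N(PA,R_0)\le\sum_{i\ge1}Ck(2^iR_0)^{-1/8}\le k\tag{A.4}$$

for a sufficiently large absolute constant $R_0$.

**Step 5: General convex sets.** Let $a_1,a_2,\dots$ be dense in $A$. Apply Steps 1–4 to the convex hull of $a_1,\dots,a_i$, in their linear span, and call the resulting space $V_i$.

Along a subsequence, the projections $P_{V_i}$ converge in the weak operator topology to some $S$ with $0\preceq S\preceq I$. By Fatou's lemma, $\mathrm{tr}\,S\le12k$. Let $V$ be spanned by the eigenvectors of $S$ with eigenvalues above $1/2$, and again write $P=I-P_V$. Then $\dim V\le24k$, and along the subsequence

$$\|x-P_{V_i}x\|^2\to\langle x,(I-S)x\rangle\ge\tfrac12\|Px\|^2\quad\text{for every }x.$$

Take finitely many of the $a_m$ whose images under $P$ are more than $3R_0$ apart. Their images under $I-P_{V_i}$ are eventually more than $2R_0$ apart. By (A.4), there are at most $e^k$ of them. Let $T$ be the image under $P$ of a maximal such family. By density, $PA\subset T+r_0B$ with $r_0=3R_0$. This proves (i).

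**Step 6: The ellipsoid.** Let $A$ be bounded and $j=\dim V$. If $j=0$, take $\mathcal E=\{0\}$. Otherwise, let $\mathcal U$ be the family of convex bodies in $V$ that have a translate in $A+(r_0+2)B$. It is closed under Minkowski averages, and its members have bounded volume. Choose $U\in\mathcal U$ whose volume is at least half of the supremum.

For $t\in T$, put

$$A_t=\{a\in A:\|Pa-t\|\le r_0\},\qquad U_t=\overline{P_VA_t}+(B\cap V).$$

Then $t+U_t\subset A+(r_0+2)B$, so $U_t\in\mathcal U$. Hence $\mathrm{vol}(U_t+U)\le2^{j+1}\mathrm{vol}\,U$. By (G1), $2\cdot8^j$ translates of $U$ cover $U_t$.

Let $\mathcal E$ be the ellipsoid given by (G2) for $U$. The $A_t$ cover $A$, and $A_t\subset t+U_t+r_0B$. So $A$ is covered by $2|T|(8\beta)^j$ translates of $\mathcal E+r_0B$. Conversely, $\mathcal E$ is covered by $\beta^j$ translates of $U$, and hence of $A+(r_0+2)B$. This proves (ii). ∎

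#### A.1.2. The risk formula: Theorem 3.2

**Lower bound.** Write $\mathcal R=\mathcal R(\mathcal F)$, which we may assume finite. If $\mathcal R<v^2/16$, Lemma A.2(b) gives $\Phi(\mathcal F)\le\mathrm{diam}\,\mathcal F\le4\sqrt{\mathcal R}$.

Otherwise, put $\epsilon=3\sqrt{\mathcal R}$. Lemma A.2(a) gives $H_{\mathcal F}(2\epsilon,\epsilon)\le k$ with $k=176\mathcal R/v^2$. By Theorem 3.1(i),

$$\Phi(\mathcal F)\le C\epsilon+5v\sqrt k\le C\sqrt{\mathcal R}.$$

**Upper bound.** For an affine space $F$ of dimension $j$, the usual volume estimate gives

$$H_{F+rB}(s,2r)\le j\log(5s/r),\qquad s\ge r>0.\tag{A.5}$$

Assume $\gamma(\mathcal F)<\infty$. Let $\mathcal F\subset V+T+\epsilon B$ and $k=\dim V+\log|T|$. If $k=0$, a constant predictor has risk at most $\epsilon^2$.

Otherwise $k\ge\log2$. Put $\bar v^2=\gamma(\mathcal F)v^2$ and $r=\epsilon+\bar v\sqrt k$. By (A.5),

$$H_{\mathcal F}(s,2r)\le k\log(5s/r)\le(r/\bar v)^2\log(5s/r),\qquad s\ge r.$$

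This is at most $s^2/(512\bar v^2)$ for $s\ge Cr$. Lemma A.3 gives $\mathcal R(\mathcal F)\le Cr^2\le C\gamma(\mathcal F)(\epsilon+v\sqrt k)^2$. ∎

#### A.1.3. The additivity results: Theorem 3.3 and Corollary 3.4

The class $\mathcal F$ contains a translate of each $\mathcal F_i$, which gives the lower bound.

If $\mathcal F_i\subset V_i+T_i+\epsilon_iB$ for every $i$, then

$$\mathcal F\subset\sum_iV_i+\sum_iT_i+\Big(\sum_i\epsilon_i\Big)B.$$

Dimension and log-cardinality are subadditive under Minkowski sums, and the square root is subadditive. Hence $\Phi(\mathcal F)\le\sum_i\Phi(\mathcal F_i)$. Now apply the upper bound of Theorem 3.2 to $\mathcal F$ and its lower bound to each $\mathcal F_i$.

The corollary follows in the same way from $\Phi(\mathcal F-\mathcal F)\le2\Phi(\mathcal F)$ and $\Phi(S\mathcal F)\le\Phi(\mathcal F)$. ∎

#### A.1.4. The calibration result: Theorem 3.5

By Lemma A.2(a), Theorem 3.1 applies to $\mathcal D$ with $\epsilon=3\sqrt\lambda$ and $k=146\lambda/v^2$. We obtain

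$$\mathcal D\subset\mathcal E+T_1+C\sqrt\lambda B,\qquad \mathcal E\subset\mathcal D+T_2+C\sqrt\lambda B,\tag{A.6}$$

where $\mathcal E\subset V$, and $\dim V$, $\log|T_1|$ and $\log|T_2|$ are at most $C\lambda/v^2$.

Let $\mathcal E$ have semi-axes $s_i$ in orthonormal directions $e_i$. Define $K(x,x')=\sum_is_i^2e_i(x)e_i(x')$, so that $\mathcal E=\Sigma^{1/2}B$. Diagonalizing $W$ shows that

$$WB\subset B,\qquad W\mathcal E\subset\sqrt\lambda B,\qquad W^{-1}B\subset B+\lambda^{-1/2}\mathcal E.\tag{A.7}$$

We verify the hypothesis of Lemma A.4 in both directions. Fix a center $x$ and radii $s\ge r\ge\sqrt\lambda$.

**Covering $\mathcal M+\mathcal D$.** Let $\eta+\delta\in B(x,s)$, with $\eta\in\mathcal M$ and $\delta\in\mathcal D$. By (A.6), $\delta\in t+\mathcal E+C\sqrt\lambda B$ for some $t\in T_1$. By (A.7), $W\eta\in B(W(x-t),Cs)$.

For each $t$, cover the part of $W\mathcal M$ in this ball by balls of radius $r$. If $W\eta\in B(y,r)$, then (A.7) gives

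$$\eta+\delta\in W^{-1}y+t+V+CrB.$$

Applying (A.5) for each pair $(t,y)$ yields

$$H_{\mathcal M+\mathcal D}(s,Cr)\le H_{W\mathcal M}(Cs,r)+\log|T_1|+\dim V\cdot\log(5s/r).$$

Lemma A.4 now proves (3.3).

**Covering $W\mathcal M$.** Let $W\eta\in B(x,s)$. By (A.7),

$$\eta\in W^{-1}x+sB+(s/\sqrt\lambda)\mathcal E.$$

Cover the last ellipsoid by at most $(3s/\sqrt\lambda)^{\dim V}$ translates $w+\mathcal E$. For some such $w$ and some $f\in\mathcal E$, we have $\eta+f\in B(W^{-1}x+w,s)$. By (A.6), $\|f-t-\delta\|\le C\sqrt\lambda$ for some $t\in T_2$ and $\delta\in\mathcal D$. Thus

$$\eta+\delta\in B(W^{-1}x+w-t,Cs).$$

For each pair $(w,t)$, cover the part of $\mathcal M+\mathcal D$ in this ball by balls of radius $r$. If $\eta+\delta\in B(y,r)$, then (A.7) gives $\|W\eta-W(y+t)\|\le Cr$. Therefore

$$H_{W\mathcal M}(s,Cr)\le H_{\mathcal M+\mathcal D}(Cs,r)+\log|T_2|+\dim V\cdot\log(3s/\sqrt\lambda).$$

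Lemma A.4 gives $\mathcal R(W\mathcal M;\sigma)\le C\{\mathcal R(\mathcal M+\mathcal D;L\sigma)+\lambda\}$. Since $\mathcal R(\mathcal D;\sigma)\le\mathcal R(\mathcal M+\mathcal D;L\sigma)$, this proves (3.4). ∎

### A.2. Proof for Section 4

The classes $\mathcal M+r\mathcal D$ increase with $r$. So $\mathcal F_l$ is convex, and each of its finite subsets has risk at most $lv^2$. Lemma A.2(a) and Theorem 3.1(i), with $\epsilon=3v\sqrt l$ and $k=146l$, provide $V_l$ and $T_l$.

Let $\zeta\in\mathcal M+r\mathcal D$ and put $l_*=\max\{1,\lceil\mathcal R(\mathcal M+r\mathcal D)/v^2\rceil\}$. Unrestricted least squares has risk at most $nv^2$, so $l_*\le n$. Choose $f_*\in V_{l_*}+T_{l_*}$ with $\|f_*-\zeta\|^2\le Cl_*v^2$.

Give $\mathbb R^n$ the inner product $n^{-1}\sum_ix_iy_i$, and let $P_{l,t}$ project onto the span of $V_l$ and $t-f_*$. If $(\hat l,\hat t)$ is the selected model, then

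$$\|\widehat\zeta-\zeta\|^2\le\|f_*-\zeta\|^2+\mathrm{pen}(l_*)-\mathrm{pen}(\hat l)+2\langle\varepsilon,\widehat\zeta-f_*\rangle.$$

The last term is at most $4\|P_{\hat l,\hat t}\varepsilon\|^2+\|\widehat\zeta-f_*\|^2/4$. Hence

$$\|\widehat\zeta-\zeta\|^2\le3\|f_*-\zeta\|^2+2\,\mathrm{pen}(l_*)+2\max_{l,t}\{4\|P_{l,t}\varepsilon\|^2-\mathrm{pen}(l)\}.$$

Since $\mathbb E\exp(\chi_j^2/4)=2^{j/2}$, Jensen's inequality bounds the expected maximum by

$$16v^2\log\Big(\sqrt2\sum_{l\ge1}e^{-l}\Big)<0.$$

Thus $\mathbb E\|\widehat\zeta-\zeta\|^2\le Cl_*v^2$, and Theorem 3.3 gives Proposition 4.1. ∎

### A.3. Key lemmas

The first lemma says that the entropy of a convex set grows polynomially as the resolution is refined, unless the set is close to containing a large flat piece.

**Lemma A.1.** *Let $G$ be a nonempty compact convex subset of a Euclidean space, contained in a ball of radius $R\ge16$. Put $h=\log N(G,R/2)$ and $H=\log N(G,4)$. At least one of the following holds.*

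*(a) $h\le CHR^{-1/7}$.*

*(b) $G+B$ contains a compact convex set of dimension $l\ge\max(1,ch)$ and volume radius at least $R^{1/4}/25$.*

*Proof.* We may assume that $h>0$ and $G\subset RB$. Note that $h\le H$. Choose a set $S\subset G/R$ of $e^h$ points at mutual distances greater than $1/2$, and let $G_0\subset B$ be its convex hull.

Let $g$ be a standard Gaussian vector. For $a>0$, define

$$\Gamma(a)=\max_{x_0\in aG_0}\mathbb E\max_{x\in aG_0}\Big\{\langle g,x-x_0\rangle-\tfrac12\|x-x_0\|^2\Big\}.$$

For a measurable map $\psi=\psi(g)$, define

$$\Psi(\psi)=\mathbb E\langle g,\psi\rangle-\tfrac12\mathbb E\|\psi-\mathbb E\psi\|^2.$$

If $\psi$ takes values in $aG_0$, the choice $x_0=\mathbb E\psi$ shows that $\Psi(\psi)\le\Gamma(a)$. Equality holds when $\psi(g)$ is the metric projection of $x_0+g$ onto $aG_0$, for an optimal $x_0$. Indeed, this $\psi$ attains the inner maximum, and $\mathbb E\|\psi-\mathbb E\psi\|^2\le\mathbb E\|\psi-x_0\|^2$.

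**Step 1: Bounds on $\Gamma$.** Sudakov's inequality [14] gives $\mathbb E\max_{x\in S}\langle g,x\rangle\ge c_1\sqrt h$ for an absolute $c_1\in(0,1]$. Put $a_0=c_1\sqrt h$. Taking $\psi$ to be $a_0$ times a maximizing point of $S$ yields

$$\Gamma(a_0)\ge a_0^2/2.\tag{A.8}$$

For an upper bound, let $m=\lceil R\rceil$. Let $S_m$ be the set of averages of $m$ points of $S$, with repetition, so that $|S_m|\le e^{mh}$. Every $x\in G_0$ is the mean of a random point $\bar x\in S_m$ with $\mathbb E\|\bar x-x\|^2\le1/m$. Restricting the inner maximum in $\Gamma(a)$ to $aS_m$ therefore lowers it by at most $a^2/(2m)$.

Assign to each $\bar x\in S_m$ a point $z(\bar x)$ within distance $4/R$, from a set of $e^H$ covering centers for $G/R$. For $y\in G_0$,

$$
\begin{aligned}
a\langle g,\bar x-y\rangle-\frac{a^2}2\|\bar x-y\|^2
\le{}&\Big\{a\langle g,z-y\rangle-\frac{a^2}4\|z-y\|^2\Big\}\\
&+a\langle g,\bar x-z\rangle+\frac{8a^2}{R^2}.
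\end{aligned}
$$

The exponential of one half of the braced term has mean one. Its expected maximum over $z$ is thus at most $2H$. The expected maximum of the next term is at most $(4a/R)\sqrt{2mh}$. For $a\le\sqrt{Rh}$, we conclude that

$$\Gamma(a)\le2H+\frac{4a}R\sqrt{2mh}+\frac{8a^2}{R^2}+\frac{a^2}{2m}\le2H+9h\le11H.\tag{A.9}$$

**Step 2: A scale of slow growth.** Put $q=\lfloor\log_{16}R\rfloor$, so that $4^qa_0\le\sqrt{Rh}$. Suppose that $\Gamma(4^{i+1}a_0)>\frac32\Gamma(4^ia_0)$ for every $0\le i<q$. Then (A.8) and (A.9) give

$$(3/2)^qc_1^2h/2\le11H.$$

Since $(3/2)^q\ge\frac23R^{1/7}$, case (a) holds.

Otherwise, the first index at which this growth fails gives a number $a$ with

$$a\le\sqrt R\,a_0/4,\qquad \Gamma(a)\ge a_0^2/2,\qquad \Gamma(4a)\le\tfrac32\Gamma(a).\tag{A.10}$$

We show that case (b) then holds.

**Step 3: The optimal map has a large linear part.** Let $\psi$ be the metric projection described above, with values in $aG_0$ and $\Psi(\psi)=\Gamma(a)$. Write its Hermite expansion as

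$$\psi(g)=\mu+Jg+\xi(g),$$

where $\xi$ contains the terms of degree at least two. Put $\nu=\mathbb E\|\xi\|^2$.

A metric projection onto a convex set is the gradient of a convex function and is 1-Lipschitz. Gaussian integration by parts therefore shows that $J=\mathbb E\nabla\psi$ is symmetric, with $0\preceq J\preceq I$. By orthogonality,

$$\Gamma(a)=\mathrm{tr}\,J-\tfrac12\mathrm{tr}\,J^2-\tfrac12\nu.\tag{A.11}$$

For $0<\tau<1$, let $O_\tau\psi(g)=\mathbb E_{g'}\psi(\tau g+\sqrt{1-\tau^2}\,g')$, where $g'$ is an independent copy of $g$. This operator multiplies Hermite terms of degree $i$ by $\tau^i$. By convexity, $O_\tau\psi$ takes values in $aG_0$.

The map $4O_{1/2}\psi$ takes values in $4aG_0$. Its linear part is $2Jg$, and its terms of higher degree have second moment at most $\nu$. Hence

$$\tfrac32\Gamma(a)\ge\Psi(4O_{1/2}\psi)\ge2\,\mathrm{tr}\,J-2\,\mathrm{tr}\,J^2-\tfrac12\nu=2\Gamma(a)-\mathrm{tr}\,J^2+\tfrac12\nu.$$

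That is, $\Gamma(a)+\nu\le2\,\mathrm{tr}\,J^2$. With (A.11), this gives $\mathrm{tr}\,J\le\frac52\mathrm{tr}\,J^2$.

Let $F$ be spanned by the eigenvectors of $J$ with eigenvalues at least $1/5$, and let $l=\dim F$. Then

$$\mathrm{tr}\,J^2\le l+\tfrac15\mathrm{tr}\,J\le l+\tfrac12\mathrm{tr}\,J^2.$$

It follows that

$$\Gamma(a)+\nu\le4l.\tag{A.12}$$

In particular, $l\ge a_0^2/8=c_1^2h/8>0$.

**Step 4: Construction of the flat piece.** Let $w$ be the projection of $g$ onto $F$. The conditional expectation of $O_\tau\psi$ given $w$ lies in $aG_0$. It equals $\mu+\tau Jw$ plus a remainder whose second moment is at most $\tau^4\nu\le4\tau^4l$. By Markov's inequality, the compact convex set

$$U=\{w\in F:\mathrm{dist}(\mu+\tau Jw,aG_0)\le4\tau^2\sqrt l\}$$

has standard Gaussian measure at least $3/4$ in $F$. So $\mathrm{vol}\,U\ge\frac34(2\pi)^{l/2}$. Since $\omega_l\le(2\pi e/l)^{l/2}$, we have $\mathrm{vr}(U)\ge0.45\sqrt l$.

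Put $s=R\sqrt l/a$. By (A.10) and (A.12), $s\ge\sqrt R$. Choose $\tau=1/(2\sqrt s)$ and define

$$Q=(R/a)(\mu+\tau JU).$$

Every point of $Q$ is within distance $4\tau^2s=1$ of $RG_0\subset G$. The set $Q$ has dimension $l$, and

$$\mathrm{vr}(Q)\ge\frac{R\tau}{5a}\,\mathrm{vr}(U)\ge0.045\sqrt s\ge R^{1/4}/25.$$

This is case (b). ∎

The remaining lemmas are versions of classical entropy arguments [3, 9, 22], in the form needed above.

**Lemma A.2.** *Under either design, the following hold.*

*(a) If every finite subset of $\mathcal F$ has minimax risk less than $t^2/8$, then $H_{\mathcal F}(2t,t)\le16t^2/v^2+2$.*

*(b) If $\mathcal F$ is convex, then $\mathcal R(\mathcal F)\ge\min(\mathrm{diam}\,\mathcal F,v)^2/16$.*

*Proof.* The Kullback–Leibler divergence between the laws of the data under $f$ and $f'$ is $\|f-f'\|^2/(2v^2)$.

If (a) fails, some ball of radius $2t$ contains $M$ points of $\mathcal F$ at mutual distances greater than $t$, with $\log M>16t^2/v^2+2$. Their pairwise divergences are at most $8t^2/v^2$. By Fano's inequality [18], every test among them has average error probability at least

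$$1-\frac{8t^2/v^2+\log2}{\log M}\ge\frac12.$$

Their minimax risk is then at least $t^2/8$, a contradiction.

For (b), take two points of $\mathcal F$ at distance $t\le v$. Their laws are within total variation distance $1/2$, by Pinsker's inequality. Every test between them has average error probability at least $1/4$, so $\mathcal R(\mathcal F)\ge t^2/16$. By convexity, every $t$ less than the diameter occurs as such a distance. ∎

**Lemma A.3.** *Under either design, let $\bar v^2=\gamma(\mathcal F)v^2<\infty$, $r>0$ and $s_*\ge\max(10r,\bar v)$. If*

$$H_{\mathcal F}(s,r)\le s^2/(512\bar v^2)\quad\text{for all }s\ge s_*,$$

*then $\mathcal R(\mathcal F)\le Cs_*^2$.*

*Proof.* Let $S$ be a maximal subset of $\mathcal F$ with mutual distances greater than $2r$. A ball of radius $s$ contains at most $\exp H_{\mathcal F}(s,r)$ points of $S$. Let $\widetilde\zeta$ be a least squares estimator over $S$. It exists because $S$ is finite under a random design, and has finitely many points in each ball under a fixed design.

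Fix $\zeta\in\mathcal F$ and $f_*\in S$ with $\|f_*-\zeta\|\le2r$. For $f\in S$, write $p=f-\zeta$ and $p_*=f_*-\zeta$. Put $a=1/(8n\bar v^2)$ and

$$Z_i=\{Y_i-f_*(X_i)\}^2-\{Y_i-f(X_i)\}^2.$$

Since $a\sigma^2\le1/8$, the Gaussian moment generating function gives

$$\mathbb E(e^{aZ_i}\mid X_i)\le\exp\big[a\{3p_*(X_i)^2-p(X_i)^2\}/2\big].$$

Under a random design, $ap^2$ and $ap_*^2$ are at most $1/8$. We then average over $X_i$ using $e^{x-y}\le1+2x-y/2$ for $x,y\in[0,1]$. Under either design, it follows that

$$\mathbb P(\widetilde\zeta=f)\le\mathbb P\Big(\sum_iZ_i\ge0\Big)\le\exp\{na(3\|p_*\|^2-\|p\|^2/4)\}.$$

If $\|p\|\ge10r$, this is at most $\exp\{-\|p\|^2/(64\bar v^2)\}$. For $s\ge s_*$, a union bound gives

$$\mathbb P(s<\|\widetilde\zeta-\zeta\|\le2s)\le\exp\{-s^2/(128\bar v^2)\}.$$

Taking $s=2^is_*$, we obtain

$$\mathbb E\|\widetilde\zeta-\zeta\|^2\le s_*^2\Big(1+\sum_{i\ge0}4^{i+1}e^{-4^i/128}\Big).\qquad∎$$

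**Lemma A.4.** *Let the design be fixed, $a\ge3$ and $\lambda\ge v^2$. Suppose that two classes satisfy*

$$H_{\mathcal F}(s,ar)\le H_{\mathcal G}(as,r)+a(\lambda/v^2)\log(as/\sqrt\lambda)$$

*for all $s\ge r\ge\sqrt\lambda$. Then*

$$\mathcal R(\mathcal F;\sigma)\le C_a\{\mathcal R(\mathcal G;L\sigma)+\lambda\},$$

*where $L=160a$ and $C_a$ depends only on $a$.*

*Proof.* Put $r^2=9\mathcal R(\mathcal G;L\sigma)+\lambda$, and let $s\ge r$. Apply Lemma A.2(a), at noise level $L\sigma$, to those radii $t=r,2r,4r,\dots$ that are less than $as$. Summing the bounds gives

$$H_{\mathcal G}(as,r)\le\frac{22a^2s^2}{L^2v^2}+3\log(2as/\sqrt\lambda).$$

Consequently,

$$H_{\mathcal F}(s,ar)\le\frac{s^2}{1024v^2}+(a+3)\frac{\lambda}{v^2}\log(2as/\sqrt\lambda).$$

The right side is at most $s^2/(512v^2)$ once $s\ge C_ar$. Lemma A.3, applied with covering radius $ar$, gives the result. ∎
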